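# A Square Root Law for the Cost of Imperfect Observation in Lipschitz Stochastic Problems of Bolza Type

Claude

*Autonomous unpublished manuscript*

We estimate the expected value of information loss in stochastic problems of Bolza type when the information may depend on past decisions. The drift and diffusion coefficients are bounded and may both be controlled, and all the data are Lipschitz in the state. No convexity, differentiability or nondegeneracy is assumed. The state is reported with a known lag of at most $\tau$, through white noise of amplitude $\varepsilon$, by an otherwise arbitrary sensor whose time-integrated mean square error is at most $\delta^2$ under every policy. We prove that the loss is at most a constant times $(\tau+\varepsilon+\delta)^{1/2}$, and that the exponent cannot be improved for any of the three parameters. When the cost is an expectation, a single randomized policy achieves the bound for all such sensors.

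## 1. INTRODUCTION

A stochastic problem of Bolza type in control form calls for the minimization of

$$J(u):=l(E x_1)+E\Big\{g(x)+\int_0^1 f(t,x,u_t)\,dt\Big\} \tag{1.1}$$

over controls $u$ with values in a Polish space $U$. The arc $x:[0,1]\to\mathbb R^n$ starts at a given point $x_0$ and obeys

$$dx_t=b(t,x,u_t)\,dt+\sigma(t,x,u_t)\,dW_t. \tag{1.2}$$

In their study of convex problems in discrete time, Rockafellar and Wets [12, (1.16)] measure the loss from partial information by the difference of two infima, taken over decisions adapted to two nests of $\sigma$-fields. They point out that their model leaves out fields which depend on earlier decisions, and they name the passage to continuous time as a further goal. Our purpose is to find the worst-case order of this loss when both features are present.

Let $W$ be an $m$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The functions $b,\sigma,f$ are Borel on $[0,1]\times C([0,1];\mathbb R^n)\times U$ and continuous in $u$. They may depend on the past of the arc through seminorms

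$$\|x\|_t:=\Big(\int|x_r|^2\mu_t(dr)\Big)^{1/2},$$

where $\mu_t$ is a probability measure on $[0,t]$, measurable in $t$. The Markov case is that of the unit mass at $t$. We assume throughout that, for some $K\ge1$,

$$\begin{gathered}|b|\le K,\qquad|\sigma|\le K,\qquad |f(t,0,u)|\le K,\\ b,\sigma,f\text{ are $K$-Lipschitz in $x$ for }\|\cdot\|_t,\\ g\text{ is $K$-Lipschitz for }\|\cdot\|_1,\qquad l\text{ is $K$-Lipschitz}.\end{gathered} \tag{1.3}$$

Matrices carry the Hilbert–Schmidt norm. Exogenous diffusions that affect the costs can be counted among the components of the state. Hard constraints on the state are not covered. The letter $C$ denotes constants depending only on $n$ and $K$.

The probability space also carries a uniform random variable $\zeta$, which the decision maker may use for randomization, and an $n$-dimensional Brownian motion $V$. These are independent of each other and jointly independent of $\mathcal F_1$. Let $\bar{\mathcal F}_t$ be generated by $\mathcal F_t$, $\zeta$ and the whole path of $V$. The problem with full information is

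$(P_{\rm full})$ minimize $J(u)$ over all $(\bar{\mathcal F}_t)$-progressive controls $u$.

To describe imperfect information, fix $\tau\ge0$, $\varepsilon\ge0$ and a nondecreasing function $\kappa:[0,1]\to[0,1]$ with $t-\tau\le\kappa(t)\le t$. The report arriving at time $t$ concerns the state at time $\kappa(t)$. Both delay and periodic sampling have this form. A *plan* is a deterministic right-continuous step function $v:[0,1]\to U$, and $x^v$ is the corresponding solution of (1.2).

DEFINITION 1. A *sensor* assigns to each plan $v$ a measurable $\mathbb R^n$-valued process $y^v$ with $E\int_0^1|y^v_t|^2dt<\infty$, such that

a) $y^v_t$ is $\mathcal F_{\kappa(t)}$-measurable;

b) $y^v=y^{v'}$ on $[0,t)$ whenever $v=v'$ on $[0,t)$.

DEFINITION 2. A *policy* has finitely many deterministic decision dates and finitely many values in $U$. At each date it selects the value to be used until the next one, as a Borel function of $\zeta$ and of the past of

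$$Y_t:=\int_0^t y_r\,dr+\varepsilon V_t. \tag{1.4}$$

Here $y$ is the output of the sensor for the decisions actually taken.

A policy determines its control $u$ and the processes $x,y,Y$ by recursion over the dates. Our second problem is

$(P_{\rm obs})$ minimize $J(u)$ over all policies.

The fields generated by $\zeta$ and $Y$ vary with the policy, and so may the accuracy of the sensor. We put

$$\mathcal E(u):=E\int_0^1|y_t-x_{\kappa(t)}|^2dt,\qquad \delta^2:=\sup_{\text{policies}}\mathcal E(u). \tag{1.5}$$

Nothing else is asked of the errors. They may come from quantization, bias, interruptions, or an adversary who watches the decisions. We shall prove that

$$0\le\inf(P_{\rm obs})-\inf(P_{\rm full})\le C\,(\tau+\varepsilon+\delta)^{1/2}. \tag{1.6}$$

In fact every fully informed control, optimal or not, can be imitated to this accuracy (Section 3). The order is best possible (Section 4). When $l=0$, the policy need not depend on the sensor (Section 5).

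Convex duality does not apply directly to $(P_{\rm obs})$, since Bismut's theory in continuous time [2], like [12], requires fixed information fields. Estimation and control separate for linear Gaussian systems [18]. In general decisions affect the quality of later estimates [1], and one is led to control problems for conditional distributions [4] or, with delay, to master equations [14]. Filtering and adaptive control with small observation noise are studied in [11, 5], and continuity with respect to the observation channel in discrete time in [19].

The closest quantitative results known to us for degenerate, controlled $\sigma$ concern exact observations at intervals of length $\tau$. For Markov data that are also Hölder continuous in time, Krylov [9] obtained the order $\tau^{1/6}$, and Jakobsen, Picarelli and Reisinger [6] the order $\tau^{1/4}$. Their controls are constant between observations, which we do not require. Tan [16] obtained the order $1/8$ for a discretization of certain path-dependent problems. We know of no earlier estimate like (1.6) for general sensors.

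Our policy simulates a fictitious system and copies its decisions, as in the control with a guide of Krasovskii and Subbotin [8]. Since the diffusion is controlled, the real state cannot in general be steered toward the guide. Instead the guide is drawn toward the real state, in a way that leaves its own law unchanged. This is an intertwining in the sense of Rogers and Pitman [13], built from conditionally Gaussian filtering [10]. Errors are then measured by relative entropy. The device of converting a displacement gradually into entropy, used in Section 3, is akin to the shifted divergences of [3].

## 2. THE GAUSSIAN MECHANISM

Let $M'$ be a positive definite $n\times n$ matrix, let $\sigma$ be any matrix with $n$ rows, and let $h>0$. Put

$$M:=M'+h\sigma\sigma^T,\qquad B:=h\sigma^TM^{-1},\qquad\Gamma:=hI-h^2\sigma^TM^{-1}\sigma. \tag{2.1}$$

If $R\sim N(0,M')$ and $\eta\sim N(0,hI)$ are independent, then $S=R+\sigma\eta$ has law $N(0,M)$. The conditional law of $\eta$ given $S$ is $N(BS,\Gamma)$, with $\Gamma$ positive definite. We use this fact backwards. If $S\sim N(0,M)$ and $G$ is an independent standard normal vector, then

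$$\eta:=BS+\Gamma^{1/2}G\ \text{ and }\ S-\sigma\eta\ \text{ are independent, with laws }N(0,hI)\text{ and }N(0,M'). \tag{2.2}$$

Think of $S$ as an account, opened with a private Gaussian vector of covariance $s^2I$. By (2.2) one can withdraw a fictitious increment $\sigma\eta$ which reveals nothing about the balance. When a real increment with the same covariance is reported, it is deposited, and the covariance is restored. With exact reports and coefficients independent of the state, the balance stays of order $s$ for any number of steps, provided $s^2$ covers the withdrawals outstanding during the lag.

To see how this reacts to errors, write $|z|_M^2:=z\cdot M^{-1}z$, and let $H(S;M)$ be the relative entropy of the law of $S$ with respect to $N(0,M)$. For a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable $M$, let $H(S\mid\mathcal G;M)$ be the expected relative entropy of the conditional law. Talagrand's inequality [15], after a linear change of variables, says that the quadratic Wasserstein distance satisfies

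$$\mathcal W_2^2\big(\operatorname{law}S,\,N(0,M)\big)\le2c\,H(S;M)\quad\text{when } M\le cI. \tag{2.3}$$

PROPOSITION 1. *Let (2.1) hold, and let all random vectors below be square integrable.*

a) *Let $G$ be standard normal and independent of $(S,p)$. Put $\eta:=BS+p+\Gamma^{1/2}G$ and $\bar R:=E[S-\sigma\eta\mid\eta]$. Then*

$$H(\eta;hI)+\tfrac12E|\bar R|^2_{M'}+H\big(S-E[S\mid\eta]\,\big|\,\eta;M'\big)\le H(S;M)+\tfrac12E|p|^2_\Gamma. \tag{2.4}$$

b) *If $w\sim N(0,hI)$ is independent of $(R,\theta)$, then*

$$H\big(R+\sigma(w+h\theta);M\big)\le H(R;M')+\tfrac h2E|\theta|^2. \tag{2.5}$$

*Proof.* Given $S$, the law of $G+\Gamma^{-1/2}p$ is a mixture of translates of $N(0,I)$. By the chain rule and the convexity of relative entropy, the entropy of $(S,G+\Gamma^{-1/2}p)$ relative to $N(0,M)\otimes N(0,I)$ is at most the right side of (2.4). Relative entropy does not increase under a mapping. By (2.2), the same bound therefore holds for $(\eta,S-\sigma\eta)$ relative to $N(0,hI)\otimes N(0,M')$. This last entropy equals

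$$H(\eta;hI)+H(S-\sigma\eta\mid\eta;M').$$

To obtain (2.4), apply conditionally on $\eta$ the identity $H(R;M')=H(R-ER;M')+\frac12|ER|^2_{M'}$.

For (b), the first argument bounds the entropy of $(R,w+h\theta)$ relative to $N(0,M')\otimes N(0,hI)$ by the right side of (2.5). Now apply the mapping $(r,w)\mapsto r+\sigma w$. □

## 3. IMITATION WITH AN ARBITRARY SENSOR

THEOREM 1. *Assume (1.3), and let a sensor be given. Let $u^*$ be any control admissible in $(P_{\rm full})$, with arc $x^*$, and let $s>0$ satisfy $s^2\ge4K^2(\tau+\varepsilon)$. Then there are a policy $u$, with arc $x$, and a process $X$ having the law of $x^*$, such that*

$$\sup_{t\le1}E|x_t-X_t|^2+|J(u)-J(u^*)|^2\le C\big(s^2+\mathcal E(u)/s^2\big). \tag{3.1}$$

COROLLARY. *Under (1.3), the estimate (1.6) holds for every sensor.*

*Proof.* Every policy is admissible in $(P_{\rm full})$, which gives the first inequality. For the second, suppose $\delta<\infty$ and take $s^2=4K^2(\tau+\varepsilon)+\delta$ in (3.1). If this number is zero, let $s\downarrow0$ instead. □

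The proof of Theorem 1 consists of a construction and two estimates.

**Preparation of the control.** Let $h=1/N$, $t_k=kh$ and $w_k=W_{t_{k+1}}-W_{t_k}$. A sequence indexed by $k$ will also be read as a step function, constant on each $[t_k,t_{k+1})$. We can choose $N$ with

$$h\le\min\{s^4,\ s^2/(4K^2)\}, \tag{3.2}$$

a finite set $U_0\subset U$, and $\bar{\mathcal F}_{t_k}$-measurable triples $\lambda_k^*=(v_k^*,b_k^*,\sigma_k^*)$ with $v_k^*\in U_0$ and $|b^*_k|,|\sigma^*_k|\le K$, such that

$$E\int_0^1\big(|b(t,x^*,v^*_t)-b^*_t|^2+|\sigma(t,x^*,v^*_t)-\sigma^*_t|^2\big)dt\le s^2, \tag{3.3}$$

$$E\Big|x_t^*-x_0-\sum_{i<k}(hb_i^*+\sigma_i^*w_i)\Big|^2\le s^2\quad\text{for } t_k\le t\le t_{k+1}, \tag{3.4}$$

$$E\int_0^1|f(t,x^*,v^*_t)-f(t,x^*,u_t^*)|\,dt\le s. \tag{3.5}$$

Indeed, first round $u^*$ to the nearest point of a long initial segment $U_0$ of a dense sequence in $U$. By continuity in $u$ and dominated convergence, this changes $b,\sigma,f$ along $x^*$ arbitrarily little in $L^2(dt\times dP)$. Then let $v_k^*$ be the rounded value used longest during $[t_{k-1},t_k)$. Let $b_k^*,\sigma_k^*$ be the averages of $b(t,x^*,u_t^*)$ and $\sigma(t,x^*,u^*_t)$ over that interval, and take $\lambda_0^*$ constant. Lebesgue's differentiation theorem, dominated convergence and the Itô isometry give (3.3)–(3.5) for large $N$. Note that $N$ and $U_0$ do not depend on the sensor.

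**The readings.** Let $j(k)$ be the least integer $j$ with $t_j\ge\kappa(t_k)$, and put $t_k':=t_{j(k)}$. Then $j$ is nondecreasing, $j(0)=0$, and $0\le t_k-t_k'\le\tau$. For $k\ge1$ the decision maker knows at time $t_k$ the vector

$$z_k:=\frac{Y_{t_k}-Y_{t_{k-1}}}h=x_{t_k'}+e_k+\varepsilon h^{-1/2}\xi_k',\qquad e_k:=\frac1h\int_{t_{k-1}}^{t_k}y_t\,dt-x_{t_k'}, \tag{3.6}$$

where $\xi_k'$ is a normalized increment of $V$. Put $e_0=0$ and $z_0=x_0+\varepsilon h^{-1/2}\xi_0'$, with a standard normal $\xi'_0$ generated from $\zeta$.

Under any policy, $E|x_t-x_r|^2\le4K^2|t-r|$. Also $0\le t_k'-\kappa(t)\le h+\kappa(t_k)-\kappa(t_{k-1})$ on $[t_{k-1},t_k]$. Hence

$$h\sum_kE|e_k|^2\le2\mathcal E(u)+16K^2h\le2\mathcal E(u)+16K^2s^4. \tag{3.7}$$

**The policy.** From $\zeta$ generate also $Z\sim N(0,s^2I)$, standard normal vectors $\xi_k\in\mathbb R^m$, and a sequence of uniform variables, all independent. Every random drawing below uses a new uniform variable.

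We define triples $\lambda_k=(v_k,b_k,\sigma_k)$ and vectors $\eta_k,\nu_k$ recursively. The policy applies $v_k$ on $[t_k,t_{k+1})$. The *record* $\mathcal R_k$ is the field generated by $\lambda_0$ and by $(\eta_i,\nu_i,\lambda_{i+1})$ for $i<k$. Neither $Z$ nor the readings are entered in it. Adapting the notation of [12], write

$$E^k:=E[\,\cdot\mid\mathcal R_k],\qquad E^k_\Delta:=E^{k+1}-E^k,\qquad S^{[k]}:=S-E^kS.$$

Put

$$M_k:=s^2I-h\sum_{j(k)\le i<k}\sigma_i\sigma_i^T,\qquad M_k':=M_k-h\sigma_k\sigma_k^T, \tag{3.8}$$

and let $B_k,\Gamma_k$ be given by (2.1). The assumption on $s$ and (3.2) imply

$$\tfrac12s^2I\le M_k'\le M_k\le s^2I,\qquad|B_k|\le\frac{2Kh}{s^2},\qquad\Gamma_k\ge\frac h2I\ge\frac{\varepsilon^2}hB_kB_k^T. \tag{3.9}$$

Start with $\lambda_0=\lambda_0^*$. At time $t_k$, for $k<N$, perform three operations.

i) Form

$$\eta_k:=B_k\big(z_k+Z-E^k[x_{t_k'}+Z]\big)+\big(\Gamma_k-\varepsilon^2h^{-1}B_kB_k^T\big)^{1/2}\xi_k. \tag{3.10}$$

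ii) Draw $\nu_k$, given $\mathcal R_k$ and $\eta_k$, so that conditionally on $\mathcal R_k$ the pair $(\eta_k,\nu_k)$ is an optimal quadratic coupling of the law of $\eta_k$ with $N(0,hI)$. Optimal couplings can be chosen measurably in their marginals [17, Cor. 5.22].

iii) Draw $\lambda_{k+1}$ from the conditional law of $\lambda^*_{k+1}$ given $(\lambda_i^*,w_i)_{i\le k}$, evaluated at $(\lambda_i,\nu_i)_{i\le k}$.

The conditional laws in (i) and (ii) involve only decisions already defined, and they are Borel functions of the record. Thus the recursion defines a policy. Since $\nu_k$ has law $N(0,hI)$ and is independent of $\mathcal R_k$, induction gives

$$(\lambda_k,\nu_k)_{k<N}\ \text{ has the law of }\ (\lambda_k^*,w_k)_{k<N}. \tag{3.11}$$

Induction and Definition 1 also give

$$\mathcal R_{k+1}\subset\bar{\mathcal F}_{t_k'}. \tag{3.12}$$

**Decomposition of the state.** The real coefficients differ from $b_k,\sigma_k$. To keep track of this, put

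$$D_t:=\int_0^t\big(b(r,x,u_r)-b_r\big)dr+\int_0^t\big(\sigma(r,x,u_r)-\sigma_r\big)dW_r,$$

$$Q(t):=E\int_0^t\big(|b(r,x,u_r)-b_r|^2+|\sigma(r,x,u_r)-\sigma_r|^2\big)dr.$$

The process $D$ is too large to be treated as a sensor error. We absorb it gradually into shifts of the increments $w_i$. Define recursively

$$A_k:=D_{t_k'}-h\sum_{i<k}\sigma_i\theta_i,\qquad\theta_k:=\sigma_k^TM_k^{-1}A_k^{[k]}, \tag{3.13}$$

and put

$$S_k:=Z+\sum_{i<j(k)}\sigma_i(w_i+h\theta_i),\qquad\Pi_k:=h\sum_{j(k)\le i<k}\sigma_i\theta_i.$$

These vectors serve only in the analysis. They are square integrable and $\bar{\mathcal F}_{t'_k}$-measurable, and

$$T_k:=Z+x_{t_k'}-x_0-h\sum_{i<j(k)}b_i=S_k+A_k+\Pi_k. \tag{3.14}$$

Finally, let $\rho_k:=t'_{k+1}-t'_k$ and $q_k:=Q(t_{k+1}')-Q(t_k')$. The increment $d_k:=D_{t'_{k+1}}-D_{t'_k}$ is the sum of a time integral $\beta_k$ and a stochastic integral with mean zero given $\bar{\mathcal F}_{t_k'}$. We have

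$$E|\beta_k|^2\le\rho_kq_k,\qquad E|d_k|^2\le2q_k,\qquad\sum_k\rho_k\le1. \tag{3.15}$$

PROPOSITION 2. *For $k\le N$,*

$$E|A_k^{[k]}|^2+\sum_{i<k}E|E_\Delta^iA_i|^2+s^2h\sum_{i<k}E|\theta_i|^2\le C\,Q(t_k), \tag{3.16}$$

$$E|\Pi_k|^2+\sum_{i<k}E|E^i_\Delta\Pi_i|^2+s^{-2}h\sum_{i<k}E|\Pi_i|^2\le C\,Q(t_k). \tag{3.17}$$

*Proof.* Let $L_k:=E|A_k^{[k]}|^2_{M_k}$, so that $L_0=0$, and let

$$A_k':=A_k^{[k]}-h\sigma_k\theta_k=M_k'M_k^{-1}A_k^{[k]}.$$

Direct calculation gives

$$|A_k'|^2_{M_k'}=|A_k^{[k]}|^2_{M_k}-h|\theta_k|^2,\qquad E^{k+1}A_k'=M_k'M_k^{-1}E^k_\Delta A_k.$$

By (3.9), $|E^{k+1}A'_k|^2_{M_k'}\ge|E_\Delta^kA_k|^2/(2s^2)$. Therefore $A_k'':=A_k'-E^{k+1}A_k'$ satisfies

$$E|A_k''|^2_{M_k'}\le L_k-\alpha_k,\qquad\alpha_k:=hE|\theta_k|^2+\frac{E|E^k_\Delta A_k|^2}{2s^2}.$$

Now $A_{k+1}^{[k+1]}=A_k''+d_k^{[k+1]}$ and $M_{k+1}\ge M_k'$. The vector $A_k''$ is $\bar{\mathcal F}_{t'_k}$-measurable by (3.12), and $E^{k+1}A_k''=0$. Only $\beta_k$ therefore contributes to the cross term, and (3.15) yields

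$$\begin{aligned}L_{k+1}&\le E|A_k''|_{M_k'}^2+2E\{A_k''\cdot(M_k')^{-1}\beta_k\}+2s^{-2}E|d_k|^2\\&\le(1+\rho_k)(L_k-\alpha_k)+6q_k/s^2.\end{aligned}$$

Since $\prod(1+\rho_k)<3$, iteration gives $L_k+\sum_{i<k}\alpha_i\le18\,Q(t_k)/s^2$. This proves (3.16).

Next put $\Theta:=h\sum_{i<k}E|\theta_i|^2$. The Cauchy–Schwarz inequality gives

$$|\Pi_i|^2\le K^2\tau h\sum_{j(i)\le r<i}|\theta_r|^2,\qquad|E_\Delta^i\Pi_i|^2\le K^2\tau h\sum_{j(i)\le r<i}|E_\Delta^i\theta_r|^2.$$

Each $r$ occurs for at most $\tau/h$ values of $i$. Moreover $\sum_iE|E^i_\Delta\theta_r|^2\le E|\theta_r|^2$, by the orthogonality of martingale differences. The three terms in (3.17) are thus at most $K^2\tau\Theta$, $K^2\tau\Theta$ and $K^2\tau^2s^{-2}\Theta$. Each is at most $s^2\Theta$, and (3.16) applies. □

PROPOSITION 3. *For $k\le N$,*

$$E|S_k^{[k]}|^2+\sum_{i<k}E|E_\Delta^iS_i-\sigma_i\nu_i|^2\le C\big(s^2+\mathcal E(u)/s^2+Q(t_k)\big). \tag{3.18}$$

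*Proof.* Put

$$H_k:=H(S_k^{[k]}\mid\mathcal R_k;M_k),\qquad I_k:=H(\eta_k\mid\mathcal R_k;hI),\qquad\bar R_k:=E_\Delta^kS_k-\sigma_k\eta_k.$$

Then $H_0=0$, because $S_0=Z$. By (3.6), (3.13) and (3.14), formula (3.10) can be written

$$\eta_k=B_kS_k^{[k]}+p_k+\Gamma_k^{1/2}G_k,\qquad p_k:=h\theta_k+B_k(\Pi_k^{[k]}+e_k).$$

Here $G_k$ combines $\xi_k$ and $\xi_k'$. These two vectors are independent of $\mathcal F_1$, $Z$ and all the randomness used at earlier stages. Hence $G_k$ is standard normal and independent of the field generated by $\mathcal R_k$, $S_k$ and $p_k$.

Apply Proposition 1(a) conditionally on $\mathcal R_k$. The drawings (ii) and (iii) use new uniform variables, so the conditional law of $S_k$ given $\mathcal R_k$ and $\eta_k$ is also its conditional law given $\mathcal R_{k+1}$. With (3.9) we get

$$I_k+\frac{E|\bar R_k|^2}{2s^2}+H(S_k^{[k+1]}\mid\mathcal R_{k+1};M_k')\le H_k+\frac{E|p_k|^2}h, \tag{3.19}$$

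where

$$\frac{E|p_k|^2}h\le3hE|\theta_k|^2+\frac{12K^2h}{s^4}\big(E|\Pi_k|^2+E|e_k|^2\big). \tag{3.20}$$

Consider next the indices $i$ with $j(k)\le i<j(k+1)$. They satisfy $i\le k$, so $\sigma_i$ is $\mathcal R_k$-measurable and $\theta_i$ is $\bar{\mathcal F}_{t_k'}$-measurable. The corresponding $w_i$ are jointly independent of $\bar{\mathcal F}_{t_k'}$. By (3.12) and (3.8), with sums over these indices,

$$S_{k+1}^{[k+1]}=S_k^{[k+1]}+\sum_i\sigma_i\big(w_i+h\theta_i^{[k+1]}\big),\qquad M_{k+1}=M_k'+h\sum_i\sigma_i\sigma_i^T.$$

Apply Proposition 1(b) conditionally on $\mathcal R_{k+1}$, with the matrices $\sigma_i$ placed side by side. It gives

$$H_{k+1}\le H(S_k^{[k+1]}\mid\mathcal R_{k+1};M_k')+\frac h2\sum_{j(k)\le i<j(k+1)}E|\theta_i|^2. \tag{3.21}$$

Combine (3.19)–(3.21) and sum over the stages. By (3.7) and Proposition 2,

$$s^2H_k+\sum_{i<k}\big(s^2I_i+E|\bar R_i|^2\big)\le C\big(s^2+\mathcal E(u)/s^2+Q(t_k)\big). \tag{3.22}$$

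From (2.3) and the choice of $\nu_i$ we have

$$E|S_k^{[k]}|^2\le2ns^2+4s^2H_k,\qquad E|\sigma_i(\eta_i-\nu_i)|^2\le2K^2hI_i\le s^2I_i.$$

Since $E_\Delta^iS_i-\sigma_i\nu_i=\bar R_i+\sigma_i(\eta_i-\nu_i)$, inequality (3.18) follows from (3.22). □

*Proof of Theorem 1.* Write $\Lambda:=s^2+\mathcal E(u)/s^2$ and $\bar X_k:=x_0+\sum_{i<k}(hb_i+\sigma_i\nu_i)$. We have $E^0T_0=0$, and $E^{i+1}(T_{i+1}-T_i)=E^{i+1}\beta_i$ by (3.12). Telescoping $E^kT_k$, we obtain

$$\begin{aligned}x_{t_k}-\bar X_k={}&\Big(x_{t_k}-x_{t_k'}-h\sum_{j(k)\le i<k}b_i-Z\Big)+T_k^{[k]}\\&+\sum_{i<k}E^{i+1}\beta_i+\sum_{i<k}\big(E^i_\Delta T_i-\sigma_i\nu_i\big).\end{aligned} \tag{3.23}$$

The first term has second moment at most $C(\tau+s^2)\le Cs^2$. That of the second is at most $C(\Lambda+Q(t_k))$, by (3.14) and Propositions 2 and 3. The third has $L^2$ norm at most $\sum_{i<k}(\rho_iq_i)^{1/2}\le Q(t_k)^{1/2}$.

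The summands of the last term are martingale differences for $(\mathcal R_i)$, because $E^i\nu_i=0$. Their second moments therefore add. By (3.14) and the same two propositions, the total is at most $C(\Lambda+Q(t_k))$. Thus

$$E|x_{t_k}-\bar X_k|^2\le C\big(\Lambda+Q(t_k)\big). \tag{3.24}$$

Now draw $X$ from the conditional law of $x^*$ given $(\lambda^*_k,w_k)_{k<N}$, evaluated at $(\lambda_k,\nu_k)_{k<N}$. By (3.11), $(X,\lambda,\nu)$ has the law of $(x^*,\lambda^*,w)$, so it too satisfies (3.3) and (3.4). The process $X$ enters only pointwise inequalities and need not be adapted.

Let $\phi(t):=\sup_{r\le t}E|x_r-X_r|^2$, which is finite. Then $E\|x-X\|_t^2\le\phi(t)$, and (1.3) and (3.3) give

$$Q(t)\le2s^2+4K^2\int_0^t\phi(r)\,dr.$$

Together with (3.2), (3.4) and (3.24), this yields $\phi(t)\le C\Lambda+C\int_0^t\phi(r)\,dr$. Gronwall's lemma gives $\phi(1)\le C\Lambda$.

Finally, by equality of laws and (3.5), the number

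$$l(EX_1)+E\Big\{g(X)+\int_0^1f(t,X,u_t)\,dt\Big\}$$

is within $s$ of $J(u^*)$. By (1.3) it is within $3K\phi(1)^{1/2}$ of $J(u)$. This proves (3.1). □

*Remark.* Suppose $u^*$ changes only at multiples of $1/T$. We can then take $N$ to be a multiple of $T$ and obtain $v^*$ by rounding alone. By (3.11), the policy changes only at the same dates. Hence (1.6) also holds when both problems are restricted to these $T$ decision stages, with a constant independent of $T$.

## 4. SHARPNESS OF THE BOUND

THEOREM 2. *There is an absolute constant $c>0$ for which the following statements hold. All the problems in them are Markov and satisfy (1.3) with $n\le2$ and $K=2$.*

a) *There is one problem in which, for all $\tau,\varepsilon\in[0,\frac14]$ and $\kappa(t)=(t-\tau)^+$, a sensor with $\delta=0$ causes a loss of at least $c(\tau+\varepsilon)^{1/2}$.*

b) *For each $\delta\in(0,\frac12]$ there are a problem and a sensor with this value of $\delta$, and with $\tau=\varepsilon=0$, for which the loss is at least $c\,\delta^{1/2}$.*

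c) *There is one problem in which the sensors of* (b) *cause a loss of at least $c\,\delta^{1/2}/\log^2(1/\delta)$ for every $\delta\in(0,\frac12]$.*

*In* (b) *and* (c) *the set $U$ is an interval and $J$ is convex in the control.*

Parts (a) and (b) together show that the worst-case loss has exactly the order in (1.6) for small values of the parameters.

*Proof of Theorem 2.* For (a), take $x=W$ in dimension one, $U=\mathbb R$, $f=\min\{|u-x_t|,1\}$ and $g=l=0$. The full information value is zero. Let $y_t=x_{\kappa(t)}$. For $t\ge\frac12$, the Kalman–Bucy equations [10] show that the law of $x_t$, given $\zeta$ and the past of $Y$, is Gaussian with variance

$$\tau+\varepsilon\tanh\big((t-\tau)/\varepsilon\big)\ge(\tau+\varepsilon)\tanh1.$$

The second summand is read as zero if $\varepsilon=0$. With probability at least $\frac12$, a Gaussian variable lies at least half a standard deviation away from any given point. This proves (a).

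For (b) and (c), take $m=1$, $U=[-1,1]$, $f=l=0$ and

$$x_t=\Big(W_t,\int_0^tu_r\,dW_r\Big),\qquad J(u)=E\Big|\int_0^1u_t\,dW_t-\varphi(W_1)\Big|,$$

where $\varphi$ is odd and continuously differentiable, with $|\varphi'|\le1$. By Clark's formula, the control $u_t=E[\varphi'(W_1)\mid\mathcal F_t]$ has cost zero.

Let the sensor stop shortly before the end: $y_t=x_{\min\{t,1-\delta\}}$. Then $\mathcal E(u)\le\int_0^\delta2t\,dt=\delta^2$, with equality for $u\equiv1$. Under any policy the entire control is $\bar{\mathcal F}_{1-\delta}$-measurable.

Put $G:=W_1-W_{1-\delta}$, and for $\alpha>0$ let

$$\psi:=\sin(\alpha W_{1-\delta})\,\big(\cos\alpha G-E\cos\alpha G\big).$$

This variable has mean zero given $\bar{\mathcal F}_{1-\delta}$. It is also unchanged when the increments of $W$ after $1-\delta$ change sign. Hence $E\{\psi\int_0^1u\,dW\}=0$. Since $|\psi|\le2$, every policy satisfies

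$$J(u)\ge\tfrac12E\{\psi\,\varphi(W_1)\}. \tag{4.1}$$

For $\beta>0$, the formula for the Gaussian characteristic function gives

$$E\{\psi\sin\beta W_1\}=e^{-(\alpha^2+\beta^2)/2}\sinh\big(\alpha\beta(1-\delta)\big)\big(\cosh(\alpha\beta\delta)-1\big)\ge0. \tag{4.2}$$

If $\beta=\alpha$ and $\alpha^2\delta\ge1$, this is at least $\frac14(1-e^{-2})(1-e^{-1})^2>\frac1{12}$.

The choice $\alpha=\delta^{-1/2}$ and $\varphi(z)=\alpha^{-1}\sin\alpha z$ now proves (b). For (c), take

$$\varphi(z):=\tfrac12\sum_{i\ge1}i^{-2}2^{-i}\sin(2^iz)$$

and $\alpha=2^k$, where $1\le4^k\delta<4$. By (4.2), every term contributes nonnegatively to (4.1), and the term $i=k$ contributes at least $k^{-2}2^{-k}/48$. □

*Remark.* The errors in (b) and (c) are concentrated on a short time interval. We do not know whether the exponent can be improved under the stronger hypothesis that $|y_t-x_{\kappa(t)}|\le\delta$ at all times.

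## 5. ONE POLICY FOR ALL SENSORS

The policy of Section 3 computes conditional distributions, and for this it needs the law of the sensor. When the cost is an expectation, a minimax argument removes that need, although the resulting policy is no longer explicit.

THEOREM 3. *Assume (1.3) and $l=0$. Fix $\kappa$, $\tau$, $\varepsilon$, and $s>0$ with $s^2\ge8K^2(\tau+\varepsilon)$. There is a single policy which, with every sensor, satisfies*

$$J(u)\le\inf(P_{\rm full})+C\big(s+\mathcal E(u)/s^3\big). \tag{5.1}$$

*In particular, for each $\delta_0>0$, one policy loses at most $C(\tau+\varepsilon+\delta_0)^{1/2}$ with all sensors having $\delta\le\delta_0$.*

*Proof of Theorem 3.* If $\varepsilon=0$, the decision maker can add white noise of amplitude $s^2/(8K^2)$, generated from $\zeta$. We may therefore suppose that $\varepsilon>0$ and $s^2\ge4K^2(\tau+\varepsilon)$.

Choose $u^*$ with $J(u^*)\le\inf(P_{\rm full})+s$, and fix $N$ and $U_0$ as in Section 3. We have $(s^2+\mathcal E/s^2)^{1/2}\le s+\mathcal E/s^3$. Theorem 1 thus provides a constant $C_1$ and, for each sensor, a policy with

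$$J(u)-C_1s^{-3}\mathcal E(u)\le a:=\inf(P_{\rm full})+C_1s. \tag{5.2}$$

This policy chooses a plan $v\in U_0^N$ from $\zeta$ and the readings $z=(z_1,\dots,z_{N-1})$.

Describe such a policy by the probability $p(v\mid z)$ that it produces $v$ when fed the readings $z$. Let $\mathcal P$ be the set of all measurable probability vectors $p(\cdot\mid z)$ for which, for each $k$, the marginal law of $(v_0,\dots,v_k)$ depends only on $z_1,\dots,z_k$. Functions equal Lebesgue almost everywhere are identified. The set $\mathcal P$ is convex, bounded and weak\* closed in $L^\infty(dz)$, hence weak\* compact. Each of its elements is realized by a policy, through successive drawings from conditional probabilities.

Fix a sensor $y$. Let $z^v$ be the readings under the plan $v$, and put

$$\Phi^v:=g(x^v)+\int_0^1\Big(f(t,x^v,v_t)-C_1s^{-3}|y_t^v-x^v_{\kappa(t)}|^2\Big)dt.$$

By Definition 1(b) and induction over the dates, a policy produces $v$ in closed loop exactly when it produces $v$ from the input $z^v$. Since $\zeta$ is independent of $(\Phi^v,z^v)$, the left side of (5.2) equals

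$$F(p,y):=\sum_{v\in U_0^N}E\{\Phi^v\,p(v\mid z^v)\}.$$

Each $\Phi^v$ is summable, and $z^v$ has a Lebesgue density because $\varepsilon>0$. Consequently $F(\cdot,y)$ is well defined, affine and weak\* continuous on $\mathcal P$.

Take finitely many sensors $y^1,\dots,y^r$ and a probability vector $(\omega_1,\dots,\omega_r)$. Enlarge the space by an independent, $\mathcal F_0$-measurable index with this distribution, and use the sensor it designates. The result is again a sensor, and the construction of Section 3 applies to it with the same $u^*$, $N$ and $U_0$. By (5.2),

$$\min_{p\in\mathcal P}\sum_i\omega_iF(p,y^i)\le a.$$

For a function that is affine and continuous in each variable on a product of compact convex sets, minimum and maximum may be interchanged. Hence some $p\in\mathcal P$ has $F(p,y^i)\le a$ for all $i$.

The closed sets $\{p\in\mathcal P:F(p,y)\le a\}$ therefore have the finite intersection property. By compactness, one $p$ belongs to all of them, and this is (5.1). The last assertion follows on taking $s^2=8K^2(\tau+\varepsilon)+\delta_0$. □
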